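# Tight Time Bounds for Minimum Vulnerability with Large Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum vulnerability problem, $k$ paths are routed through a capacitated directed graph with $m$ edges, and an edge is paid for if it carries more than $r$ of them. For fixed $k>r\ge1$, Assadi *et al.* solved the problem in $m^{2k+O(1)}$ time. We study how far this exponent can be lowered. Let $q=\lfloor k/r\rfloor$. Assuming the Strong Exponential Time Hypothesis, we rule out $O(m^{q-17-\varepsilon})$ time for all fixed $k$ and $r$ with $q\ge19$ and $r\ge2^q$. We also give an $O(m^{q+2})$-time algorithm for all fixed $k>r\ge1$, so the lower bound is optimal up to an additive constant in the exponent. For arbitrary thresholds, we show that the Exponential Time Hypothesis forces an exponent of $\Omega(k/(r\log_{r+1}k))$. This is tight up to a constant factor when $r\ge k^{\Omega(1)}$.

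## 1 Introduction

This paper concerns the time needed to solve the following network design problem exactly. It was introduced by Assadi, Emamjomeh-Zadeh, Norouzi-Fard, Yazdanbod and Zarrabi-Zadeh [2].

*Problem 1 (Minimum Vulnerability).* The input is a directed graph with $m$ edges, two terminals $s$ and $t$, and integers $k>r\ge0$. Each edge $e$ has a cost $c_e\ge0$ and an integer capacity $U_e$. Choose $k$ paths from $s$ to $t$ that respect the capacities. An edge lying on more than $r$ of them is *vulnerable*, and the total cost of the vulnerable edges is to be minimized.

The case $r=1$ with unit costs and no capacities is the *minimum shared edges* (MSE) problem. Unless stated otherwise, $k>r\ge1$ are constants, and $q=\lfloor k/r\rfloor$.

A positive threshold makes lower bounds difficult. A reduction normally represents a choice by many parallel alternatives. Here every edge carries some flow for free, so $k$ parallel alternatives carry all the paths at no cost. Choices must instead be stored along a few long paths. We show that about $k/r$ independent choices can be stored in this way, and that an algorithm never needs to remember more.

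**Previous Work.** Omran *et al.* [9] introduced MSE and proved it NP-hard when $k$ is part of the input. Assadi *et al.* [2] solved Problem 1 for $r\ge1$ in $O(m^{2(k-1)}|V|^3)$ time, by dynamic programming over a chain of cuts. They left the case $r=0$ open, and Zhao, Tao and Xiao [12] recently solved it in $m^{O(k^6)}$ time. The latter paper also discusses W[1]-hardness results that apply to $r=0$, and cites the bound of [2] as the better one for $r\ge1$.

On undirected graphs, MSE is fixed-parameter tractable in $k$ [5], and Sheng and Gutin [11] report the same for Problem 1. We know of no published lower bound on the exponent for directed graphs with $r\ge1$.

**Our results.** The lower bounds assume the Exponential Time Hypothesis (ETH) or its strong form (SETH) [6].

- Under SETH, if $q\ge19$ and $r\ge2^q$, then the problem cannot be solved in $O(m^{q-17-\varepsilon})$ time for any $\varepsilon>0$. The hard instances use finite capacities and polynomially bounded costs.
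- For all $k>r\ge1$, the problem can be solved in $O(m^{q+2})$ time. In the range above, the optimal exponent under SETH is therefore $k/r\pm O(1)$.
- Under ETH, the exponent is $\Omega(k/(r\log_{r+1}k))$, even on acyclic graphs. Hence it is $\Theta(k/r)$ whenever $r\ge k^{\varepsilon}$ for a fixed $\varepsilon>0$. For MSE the bound is $\Omega(k/\log k)$.

Section 2 stores each choice as the position of the only non-vulnerable edge on a stretch of path. Section 3 refines the dynamic program of [2] so that $q$ edges determine each of its cuts. Section 4 uses a less economical way of storing choices, which works for every threshold.

We identify a solution with an integral flow, since deleting cycles from a flow cannot increase its cost. A *cut* is a vertex set that contains $s$ and not $t$. At least $k$ units of flow leave every cut. A *wire* is an edge of cost zero. An instance with $k_0<k$ paths becomes an equivalent instance with $k$ paths when we add a wire of capacity $k-k_0$ from $s$ to $t$.

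## 2 A Tight Lower Bound

SETH states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. Our reduction from this problem is built from the following gadget.

A *ladder* from $P$ to $Q$ has an upper path $P,u_1,\dots,u_n,Q$ and a lower path $P,v_1,\dots,v_n,Q$. The edges $u_nQ$ and $Pv_1$ are wires of capacity $r$. The other $2n$ edges of the two paths are *rails*. At some positions $p$ there is also a wire $u_pv_p$, called a *rung*.

Given a flow, the ladder is *open at $x$* if it has a rung at $x$ and all $n+1$ rails on the path $P,u_1,\dots,u_x,v_x,\dots,v_n,Q$ are vulnerable. It is *set at $x$* if, in addition, no other rail is vulnerable. It is *idle* if no rail is vulnerable.

Let $S$ be a cut with $P\in S$ and $Q\notin S$. The *outflow* of the ladder is the flow on those of its edges that leave $S$. The ladder is *inside* if all its inner vertices are in $S$, and *outside* if none are. It is *split at $x$* if its inner vertices in $S$ are exactly $u_1,\dots,u_x,v_1,\dots,v_{x-1}$.

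**Lemma 2.**
*(a) If a ladder is open at no position, its inner vertices can be placed so that its outflow is at most $2r$.*
*(b) If it is set at $x$ and split at $x$, its outflow is at most $2r$ plus the capacity of rung $x$.*
*(c) If it is idle, and is inside or outside, its outflow is at most $2r$.*

*Proof.* For (a), take the first non-vulnerable edge of the upper path and the last non-vulnerable edge of the lower path. Put in $S$ the vertices that precede these edges on their paths. No rung leaves $S$, since the ladder would be open at such a rung. In (b) and (c), two non-vulnerable path edges leave $S$. The only other leaving edge is rung $x$ in case (b). □

**The construction.** Take a CNF formula with $N$ variables and $R\ge2$ clauses, and fix $\ell\ge2$. As usual in such reductions [10], divide the variables into $\ell$ groups of equal size, adding dummy variables if needed. Number the assignments to each group by $1,\dots,n$, where $n=2^{\lceil N/\ell\rceil}$. Put
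$$D_i=2^{i-1}\quad(1\le i\le\ell),\qquad a=2^\ell,\qquad k_0=(\ell+16)r+2a.$$
The graph has three kinds of parts.

*Rounds.* For each clause $j$ there is a round with its own vertices $\alpha_0,\dots,\alpha_\ell$ and $\beta_0,\dots,\beta_\ell$. Its *stage* $(j,i)$, for $1\le i\le \ell$, consists of:

- an $\alpha$-ladder from $\alpha_{i-1}$ to $\alpha_i$ and a $\beta$-ladder from $\beta_{i-1}$ to $\beta_i$, both with all $n$ rungs;
- a *test ladder* from $\alpha_{i-1}$ to $\beta_i$, with a rung at $p$ exactly when assignment $p$ to group $i$ satisfies clause $j$;
- a wire $\beta_{i-1}\alpha_i$ of capacity $2r$.

In this stage, rails have capacity $r+a$ and rungs have capacity $a-D_i$.

The odd rounds form one chain from $s$ to $t$, and the even rounds form another. A wire of capacity $4r+a$ joins $\beta_\ell$ of round $j$ to $\alpha_0$ of round $j+2$. A wire of capacity $4r$ joins $\alpha_\ell$ of round $j$ to $\beta_0$ of round $j+2$. Rounds 1 and 2 receive these two wires from $s$, and rounds $R-1$ and $R$ send them to $t$.

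*Registers.* For each group $i$ there is an $s$-$t$ path made of
$$\text{cell }0,\ \text{junction }1,\ \text{cell }1,\ \dots,\ \text{junction }R,\ \text{cell }R.$$
Each junction is one wire of capacity $r+D_i$. For $0<j<R$, cell $j$ is a path
$$\mathrm{out}_1,\mathrm{in}_1,\mathrm{out}_2,\mathrm{in}_2,\dots,\mathrm{out}_n,\mathrm{in}_n$$
whose edges have capacity $r+D_i$. Cells $0$ and $R$ are single wires of capacity $r$. In cell $0$ every $\mathrm{in}_p$ denotes the head of the wire, and in cell $R$ every $\mathrm{out}_p$ denotes its tail.

*Links.* For every ladder of stage $(j,i)$ and every $p$, we add two wires of capacity $D_i$ that connect it to register $i$. One goes from $u_p$ to $\mathrm{in}_p$ of cell $j-1$. The other goes from $\mathrm{out}_p$ of cell $j$ to $v_p$.

To define the costs, put
$$\Lambda=2(n-1)(R-1)+3(n+1),\qquad W_i=(\Lambda+1)^{i-1},\qquad M=(\Lambda+1)^\ell.$$
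Each edge in cells $1,\dots,R-1$ of register $i$ costs $W_i$. The lower rails of stage $(1,i)$ and the upper rails of stage $(R,i)$ cost $M+3W_i$. All other rails cost $M$. A flow thus costs
$$M\cdot(\text{number of vulnerable rails})+\sum_i W_i\nu_i,$$
where $\nu_i$ counts each vulnerable cell edge of register $i$ once, and each vulnerable rail of cost $M+3W_i$ three times. The budget is
$$B=M\ell R(n+1)+\Lambda\sum_iW_i=M\ell R(n+1)+M-1.$$

A cell is meant to store a value $x$ by leaving only the edge $\mathrm{out}_x\mathrm{in}_x$ non-vulnerable. Paying for that edge as well would create spare capacity that could corrupt other registers. The scales $D_i$ and $W_i$ prevent this. The registers below $i$ together have less than $D_i$ spare capacity, and spare capacity in the registers above $i$ is too expensive.

**Lemma 3.** *If the formula is satisfiable, there is a flow of value $k_0$ and cost $B$.*

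*Proof.* Let $(x_1,\dots,x_\ell)$ be a satisfying assignment. First send $r$ units along every register and along both paths of every ladder. Send $2r$ units along every wire $\beta_{i-1}\alpha_i$, and $4r$ units along every wire into $\alpha_0,\beta_0$ or out of $\alpha_\ell,\beta_\ell$. This is a flow of value $(\ell+16)r$ and cost zero.

Next send $a$ more units along each chain. In round $j$, choose a group whose assignment satisfies clause $j$. The units use $\alpha$-ladders before the stage of that group, the test ladder in that stage, and $\beta$-ladders afterwards.

In stage $(j,i)$ they follow the upper path to $u_{x_i}$ and the lower path from $v_{x_i}$. Between these two vertices, $a-D_i$ units take the rung. The other $D_i$ units enter cell $j-1$ of register $i$ at $\mathrm{in}_{x_i}$, cross junction $j$, and leave cell $j$ at $\mathrm{out}_{x_i}$. These detours are edge-disjoint, because $\mathrm{out}_{x_i}$ precedes $\mathrm{in}_{x_i}$ in a cell. So all capacities are respected. Each stage has $n+1$ vulnerable rails, and $\nu_i=\Lambda$ for all $i$. □

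For the next two lemmas, fix a flow $f$ of value $k_0$ and cost at most $B$.

**Lemma 4.** *In every stage, one ladder is set and the other two are idle. In every round, some test ladder is set.*

*Proof.* Fix a round $j$. Let $S$ consist of $s$, all earlier rounds, the part of every register before junction $j$, and an arbitrary set $X$ of vertices of round $j$. No link leaves $S$. At most $8r+a$ units leave $S$ along the other chain, and at most $\ell r+a-1$ along the junctions. Therefore

$(*)$ more than $8r$ units leave $S$ along the chain that contains round $j$.

Suppose that no ladder of stage $(j,i)$ is open. Let $X$ contain the vertices $\alpha_p,\beta_p$ with $p<i$ and the earlier stages, and divide the three ladders of stage $(j,i)$ by Lemma 2(a). Together with the wire of the stage, they contribute at most $8r$. This contradicts $(*)$.

Every stage thus has at least $n+1$ vulnerable rails. The budget allows no further vulnerable rail, which proves the first claim.

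Now suppose that no test ladder of round $j$ is set. Let $i\ge0$ be largest such that the first $i$ stages all have their $\alpha$-ladder set. Let $X$ consist of the ladder interiors of these stages, the vertices $\alpha_p,\beta_p$ with $p<i$, and $\alpha_i$. Every chain edge that leaves $S$ either enters $\beta_i$ or leaves $\alpha_i$. Those entering $\beta_i$ belong to two idle ladders, or form one wire of capacity $4r$ if $i=0$. Those leaving $\alpha_i$ belong to two idle ladders, or form one wire of capacity $4r$ if $i=\ell$. By Lemma 2(c), this again contradicts $(*)$. □

Let $x_{j,i}$ be the position at which the ladder of stage $(j,i)$ is set.

**Lemma 5.** *For every $i$, we have $x_{1,i}=\dots=x_{R,i}$ and $\nu_i=\Lambda$, and every cell of register $i$ has a non-vulnerable edge.*

*Proof.* We use downward induction on $i$, so assume the statement for all $i'>i$. By Lemma 4 and the budget,
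$$W_i\nu_i\le\Lambda(W_1+\dots+W_i)=(\Lambda+1)^i-1,$$
and hence $\nu_i\le\Lambda$.

Fix $0<j<R$, and write $y=x_{j,i}$ and $z=x_{j+1,i}$. Call an edge of cell $j$ of register $i$ *early* if it lies before $\mathrm{out}_y$, and *late* if it lies after $\mathrm{in}_z$. Let $e$ be an edge of this cell, and let $\chi\in\{0,1,2\}$ count which of the two properties it has. We build a cut $S\ni s$ as follows.

1. Include all rounds before $j$. In both rounds $j$ and $j+1$, include the vertices $\alpha_p,\beta_p$ with $p<i$ and the stages before $i$.
2. For $i'<i$, include the part of register $i'$ before junction $j+1$.
3. For $i'>i$, include the part of register $i'$ before a non-vulnerable edge of cell $j-1$.
4. Include the part of register $i$ before $e$.
5. Put the ladders of stage $(j,i)$ inside, except that the set ladder is split at $y$ if $e$ is early.
6. Put the ladders of stage $(j+1,i)$ outside, except that the set ladder is split at $z$ if $e$ is late.

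A link goes either from a round to the preceding cell, or from a cell to the round with the same number. So only links incident with cell $j$ of register $i$ could leave $S$.

Consider first a link from $\mathrm{out}_p\in S$. Its head is in $S$ if its ladder is inside. If the ladder is split, then $e$ is early, so $p<y$ and the head is again in $S$. Consider next a link from $u_p\in S$ in stage $(j+1,i)$. Then $e$ is late and $p\le z$, so $\mathrm{in}_p\in S$. Hence no link leaves $S$.

By Lemma 2 and the rail capacities, at most $16r+2a-\chi D_i$ units leave $S$ along the two chains. The registers other than $i$ contribute at most
$$(\ell-1)r+\sum_{i'<i}D_{i'}=(\ell-1)r+D_i-1.$$
At least $k_0$ units leave $S$, so
$$f(e)\ge r+1+(\chi-1)D_i.$$

Since $e$ has capacity $r+D_i$, no edge is both early and late. This gives $z\ge y$. Moreover, all $2y-2$ early edges and all $2n-2z$ late edges are vulnerable. Summing over the cells and adding the rails of cost $M+3W_i$, we obtain
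$$\begin{aligned}\nu_i&\ge\sum_{j=1}^{R-1}\big(2(n-1)-2(x_{j+1,i}-x_{j,i})\big)+3(n+1-x_{1,i})+3x_{R,i}\\&=\Lambda+x_{R,i}-x_{1,i}.\end{aligned}$$

The positions are nondecreasing and $\nu_i\le\Lambda$, so all positions are equal and the count is exact. In particular, the edge $\mathrm{out}_y\mathrm{in}_y$ of each inner cell is non-vulnerable. The two end cells have capacity $r$, so they are non-vulnerable too. □

**Theorem 6.** *Assume SETH. Let $k$, $r\ge1$ and $\ell\ge2$ be fixed integers with $k\ge(\ell+16)r+2^{\ell+1}$. Then for no $\varepsilon>0$ can the minimum vulnerability problem be solved in $O(m^{\ell-\varepsilon})$ time. In particular, $O(m^{q-17-\varepsilon})$ time is impossible if $q\ge19$ and $r\ge2^q$.*

*Proof.* By Lemma 5, a flow of cost at most $B$ determines one assignment to each group. By Lemma 4, every round has a test ladder with a rung at the corresponding assignment, so every clause is satisfied. Lemma 3 gives the converse.

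The graph has $m=O(Rn)$ edges, and its costs are $O(m^\ell)$. We may assume $\varepsilon<1$. For every $\kappa$ we have $R=O(N^\kappa)$, so the assumed algorithm would solve $\kappa$-SAT in $2^{(1-\varepsilon/\ell)N}N^{O(1)}$ time. This contradicts SETH. For the last statement, take $\ell=q-17$. Then $2^{\ell+1}\le r$, and so $k_0\le qr\le k$. □

## 3 A Matching Exact Algorithm

We now show that the exponent in Theorem 6 is optimal up to an additive constant. Minimal capacity functions and the dynamic program over cuts come from [2]. We add a particular choice of the chain of cuts, and a way to list the few possible successors of a cut.

Assume that $1\le U_e\le k$ and that no vertex is isolated. Put $b_e=\min\{U_e,r\}$, and call $e$ *large* if $U_e>r$. Let $\delta(S)$ be the set of edges leaving a cut $S$. For edge weights $w$, write $w(S)=\sum_{e\in\delta(S)}w_e$.

Fix a set $A$ of large edges. The cuts whose leaving large edges are exactly $A$ are closed under union and intersection. If there are any, then by submodularity there is a unique smallest one among those minimizing $b(S)$. We call it *canonical*. One minimum cut computation finds it: force the tails of $A$ inside, force the heads outside, and give the other large edges infinite capacity.

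Suppose that the instance is feasible, but the capacities $b$ do not admit a flow of value $k$. Consider the integer vectors $u$ with $b\le u\le U$ that do admit one. Choose $u$ to minimize $\sum_{u_e>r}c_e$, which is then the optimal cost, and subject to this to minimize $\sum_eu_e$. Fix an integral flow $f\le u$ of value $k$.

An edge is *raised* if $u_e>r$, and a cut is *tight* if $u(S)=k$. Tight cuts are closed under union and intersection. The flow $f$ saturates every edge leaving a tight cut and vanishes on every edge entering it. By the minimality of $u$, every raised edge leaves a tight cut.

**Lemma 7.** *There are tight canonical cuts $S_1\subsetneq\dots\subsetneq S_\gamma$ with the following properties, where $S_0=\emptyset$.*
*(a) Each $S_i$ is the smallest tight cut containing $S_{i-1}\cup\{v_i\}$, for some vertex $v_i$.*
*(b) Every raised edge has its tail in $S_i\setminus S_{i-1}$ for some $i$, and it leaves that $S_i$.*

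*Proof.* For a raised edge $e$, let $T(e)$ be the smallest tight cut containing its tail. Then $e$ leaves $T(e)$, so $f(e)>0$. Consequently, a tight cut that contains the head of $e$ also contains its tail.

List the distinct sets $T(e)$ as $T_1,\dots,T_\gamma$ by nondecreasing size, and put $S_i=T_1\cup\dots\cup T_i$. Suppose $T(e)=T_i$. The tail of $e$ lies in no earlier $T_j$, since that would give $T_i\subseteq T_j$. Hence the head lies in no earlier $T_j$ either. This proves (b), and (a) holds with $v_i$ the tail of $e$.

It remains to show that $S_i$ is canonical. Let $T(e)$ be inclusion-maximal among $T_1,\dots,T_i$. A set $T_j$ containing the head of $e$ would strictly contain $T(e)$, so $e$ leaves $S_i$.

The difference $u(S)-b(S)$ is constant over all cuts $S$ with the same leaving large edges as $S_i$. The minimizers of $b$ among these cuts are therefore the tight ones. Each of them contains the tail of $e$, and hence contains $T(e)$. This holds for every maximal $T(e)$, so each of them contains $S_i$. □

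A *state* is a pair $(S,\theta)$, where $S$ is canonical and $\theta$ assigns integers $b_e\le\theta_e\le U_e$ with sum $k$ to the edges of $\delta(S)$. At most $k$ edges leave $S$, and at most $q$ of them are large. Hence there are $O(m^q)$ states.

To find successors, we use the branching technique for important separators [7]. Given a state $(S,\theta)$ and a vertex $v\ne t$, let $w=\theta$ on $\delta(S)$ and $w=b$ elsewhere. We call Algorithm 1 with $Y=\{t\}$.

**Algorithm 1** CANDIDATES($Y$)

```
1: Z ← the smallest w-minimum cut that contains S ∪ {v} and avoids Y
2: if w(Z) > k then return
3: output Z
4: for each edge leaving Z whose tail y is not in S ∪ {v} do
5:     CANDIDATES(Y ∪ {y})
```

**Lemma 8.** *For fixed $k$, Algorithm 1 outputs $O(1)$ cuts in $O(m)$ time. If $i\ge2$, $S=S_{i-1}$, $\theta=u|_{\delta(S)}$ and $v=v_i$, then it outputs $S_i$.*

*Proof.* Every minimum cut in line 1 contains $Z$, so each recursive call strictly increases the minimum value. The recursion thus has depth at most $k+1$ and degree at most $k$. Each call needs at most $k+1$ augmenting paths. This proves the first claim.

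Let $S\cup\{v\}\subseteq X\subseteq S_i$. Lemma 7(b) gives $u(X)-w(X)\le u(S_i)-w(S_i)$. So if $w(X)\le w(S_i)$, then $X$ is tight, and $X=S_i$ by Lemma 7(a).

Consider a call in which $Y$ is disjoint from $S_i$. Then $w(Z)\le w(S_i)\le k$. Since $w(Z\cup S_i)\ge w(Z)$, submodularity gives $w(Z\cap S_i)\le w(S_i)$. By the previous paragraph, $S_i\subseteq Z$.

Suppose $Z\ne S_i$. We claim that some edge of $\delta(Z)$ has its tail in $Z\setminus S_i$. Otherwise every edge leaving $Z\setminus S_i$ enters $S_i$ and carries no flow. Then no flow enters $Z\setminus S_i$. As the edges leaving $S_i$ are saturated, none of them ends in $Z$. Thus $\delta(S_i)=\delta(Z)$, contrary to the choice of $Z$.

Hence some recursive call keeps $Y$ disjoint from $S_i$. The recursion is finite, so it eventually outputs $S_i$. □

**Theorem 9.** *For all fixed $k>r\ge1$, the minimum vulnerability problem can be solved in $O(m^{\lfloor k/r\rfloor+2})$ time.*

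*Proof.* First test whether $U$ and $b$ admit a flow of value $k$. If only $U$ does, we search for a cheapest sequence of states with strictly increasing cuts. Each cut after the first must be output by Algorithm 1 for the preceding state and some vertex $v$. Consecutive states must agree on their common edges.

The cuts of such a sequence divide the vertices into ordered regions. Give each edge going to a later region its value $\theta_e$, and each edge going to an earlier region the value zero. We require that in every region these values can be completed to a flow, using capacities $b$ on the internal edges, with $s$ supplying and $t$ absorbing $k$ units. For each region, this is a flow computation that depends only on the one or two states bounding it. An edge with $\theta_e>r$ is charged $c_e$ at the first state in which it appears.

Every such sequence yields a flow of value $k$ with the charged cost. Conversely, by Lemmas 7 and 8, the states $(S_i,u|_{\delta(S_i)})$ form such a sequence of optimal cost. Indeed, no raised edge is internal to a region, so $f$ provides the required completions.

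The search is a shortest path problem in an acyclic graph with $O(m^q)$ nodes. Each node has $O(m)$ candidate successors, and each candidate is generated and tested in $O(m)$ time. □

## 4 A Lower Bound for Every Threshold

Theorem 6 spends $2^{\ell+1}$ paths on separating the registers, which is too many when $r$ is small. In this section we store values in ladders alone.

Consider coordinates $x_i\in\{1,\dots,n\}$. A *rising clause* is a disjunction of conditions $x_i\ge p$, and a *falling clause* is a disjunction of conditions $x_i\le p$. Given $L\ge1$ rising clauses on $w$ coordinates, put
$$h=2r+2w,\qquad K=2wh+w+1.$$
The *rising lane* for these clauses has hubs $z_0,\dots,z_{L+2}$ and the following edges.

- For $0\le j\le L$, *layer* $j$ has one ladder from $z_j$ to $z_{j+2}$ for each coordinate. All rungs are present and have capacity $2w$. Rails cost 1. Lower rails have capacity $r+2w+1$, and upper rails have capacity $r+2w+2$.
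- For $j\ge1$, a unit *copy wire* joins each $u_p$ of layer $j$ to $v_p$ in the corresponding ladder of layer $j-1$.
- For $j\ge1$, a vertex $g_j$ has a unit wire to $z_{j+1}$. For each condition $x_i\ge p$ of clause $j$, it receives a unit wire from $u_p$ in ladder $i$ of layer $j$.
- The wires $z_0z_1$ and $z_{L+1}z_{L+2}$ have capacity $K-wh$.

We call layer $L$ the *outer* layer. The lane is acyclic: between $z_j$ and $z_{j+1}$, list the upper vertices of layer $j$, then $g_j$, then the lower vertices of layer $j-1$.

**Lemma 10.** *Consider flows of value $K$ from $z_0$ to $z_{L+2}$.*
*(a) If $x$ satisfies all clauses, there is such a flow in which ladder $i$ of every layer is set at $x_i$ and the lower rails of the outer layer are unsaturated.*
*(b) In every such flow, every ladder is open. If every ladder is set, the positions in the outer layer satisfy all clauses.*

*Proof.* For (a), send $r$ units along both paths of each ladder, and $2w$ more through its rung $x_i$. For each $j\ge1$, also send $w+1$ units from $z_j$ to $z_{j+1}$. One goes through the copy wire at $x_i$ for each $i$, and one goes through $g_j$ using a true condition. Exactly $K$ units cross each gap between consecutive hubs, so this is a flow with the stated properties.

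For (b), fix $1\le j\le L$. Consider the cut containing $z_0,\dots,z_j$ and $g_1,\dots,g_j$, with the layers before $j$ inside and all other layers outside. At most
$$w(h+1)+w(h+2)+1=K+2w$$
units leave it. Rearranging a single ladder of layer $j-1$ or $j$ creates no new leaving edge outside that ladder. If the ladder were not open, Lemma 2(a) would lower the bound by at least $2w+1$, which is impossible.

Now let layer $j$ be set at the vector $x^j$, and split all its ladders at their positions. The bound becomes $w(h+1)+wh+1=K$.

If $x^j$ violated clause $j$, removing $g_j$ from the cut would lower this bound by one. If $x^j_i<x^{j-1}_i$, splitting ladder $i$ of layer $j-1$ at its position would also lower it by one, since no copy wire would leave the cut. Hence $x^0\le\dots\le x^L$ and $x^j$ satisfies clause $j$. It follows that $x^L$ satisfies all clauses. □

Reversing all edges of a ladder gives a ladder in which position $p$ becomes $n+1-p$. Reversing a rising lane therefore gives a *falling lane*, which enforces falling clauses. Lemma 10 holds for it with the upper and lower rails exchanged.

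A *system* consists of a set $I$ of coordinates and two partitions of $I$ into blocks. Each block of the first partition carries rising clauses on its coordinates, and each block of the second carries falling clauses. By adding trivial clauses, we assume that every block carries at least one.

**Lemma 11.** *Suppose a system has $C$ clauses and blocks of size at most $4(r+1)$. Its satisfiability reduces to an acyclic minimum vulnerability instance with at most $40(r+1)|I|$ paths, $O(Cn|I|)$ edges, and costs 0 and 1.*

*Proof.* Build a lane for each block, with its own values of $w$ and $K$. A rising lane receives a wire of capacity $K$ from $s$ and sends a wire of capacity $K+w$ to $t$. For a falling lane, the two capacities are exchanged.

For each coordinate and each $p$, add a unit wire from $u_p$ in its outer falling ladder to $v_p$ in its outer rising ladder. The number of paths is
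$$k_0=|I|+\sum_{\text{lanes}}K\le40(r+1)|I|,$$
and the budget is $n+1$ times the number of ladders.

Given a satisfying vector $x$, take the flows of Lemma 10(a). For each coordinate $i$, add one unit through its two outer ladders and the new wire at $x_i$. This meets the budget.

Conversely, take $k_0$ paths within the budget. They saturate all wires at $s$ and $t$. Edges between lanes go only from falling lanes to rising lanes, so $K$ of the paths run entirely through each lane. By Lemma 10(b) and the budget, every ladder is set. The outer positions $x$ of the rising lanes satisfy the rising clauses, and the outer positions $y$ of the falling lanes satisfy the falling clauses.

Consider the cut containing $s$, each rising lane except its last hub, and the first hub of each falling lane, with the outer falling ladders split at $y$. At most $K+w$ units leave it in each rising lane, and at most $K$ in each falling lane. These bounds sum to $k_0$. If $y_i<x_i$, splitting the outer rising ladder of $i$ at $x_i$ would lower the sum by one. Hence $x\le y$, and $x$ satisfies the falling clauses too. □

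Under ETH, there is an $\eta\in(0,1]$ such that 3-coloring of $N$-vertex graphs of maximum degree 4 cannot be solved in $O(2^{\eta N})$ time [4]. We encode this problem by routing its edges through a small network. The method is due to Marx [8], and our network is a higher-radix form of the Beneš network used in [3]. Encoding a value by two complementary thresholds is also a standard device; see, e.g., [1].

**Theorem 12.** *Assume ETH, and write $\Gamma=k/(r\log_{r+1}k)$. There is an absolute constant $\lambda>0$ such that, for all fixed $k>r\ge1$ with $\lambda\Gamma\ge1$, the minimum vulnerability problem on acyclic graphs cannot be solved in $O(m^{\lambda\Gamma})$ time.*

*Proof.* Take $\lambda=\eta/10^6$, and put
$$d=\lceil\log_{r+1}k\rceil,\qquad \ell^*=\frac{k}{160d(r+1)}.$$
Then $1\le\Gamma/640\le\ell^*<(r+1)^d$. Choose a product $\Pi$ of $d$ nonempty sets, each of size at most $r+1$, whose size $\ell$ satisfies $\ell^*/2<\ell\le\ell^*$.

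*Routing.* Let $H$ be the graph to be colored. Distribute its vertices evenly over the points of $\Pi$, and orient its edges arbitrarily. The edges form a bipartite multigraph between two copies of $\Pi$, with maximum degree at most $\Delta=4\lceil N/\ell\rceil$. By König's theorem, they split into $\Delta$ matchings. Assign each matching a midpoint in $\Pi$, using each point at most $\lceil\Delta/\ell\rceil$ times.

Route each edge from the point of its tail to its midpoint in $d$ steps, correcting the $d$ components in order. Continue in the same way to the point of its head. At a given time, a given point is compatible with exactly $\ell$ pairs of a midpoint and the relevant end point. Each pair accounts for at most $\lceil\Delta/\ell\rceil$ edges, so the point holds at most $\Delta+\ell$ routes.

For $j\in\mathbb Z_{2d}$ and $p\in\Pi$, let *bag* $(j,p)$ contain the tails of the edges that are at $p$ at a time congruent to $j$. Bag $(0,p)$ also contains all vertices placed at $p$. Each bag has at most $5N/\ell+\ell+5$ vertices. So its proper 3-colorings can be numbered within $\{1,\dots,n\}$, where $n=O(3^{5N/\ell})$.

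Whenever $p$ and $p'$ agree outside the component corrected in step $j$, require that bags $(j-1,p)$ and $(j,p')$ receive proper colorings that agree on their common vertices. These constraints carry the color of each tail to the time-0 bag at the point of its head. They are therefore satisfiable exactly when $H$ is 3-colorable.

*The system.* Give each bag two coordinates, and encode coloring number $c$ by $(c,n+1-c)$. For each step $j$ and each line of $\Pi$ in the direction of that step, form a block from the bags $(j-1,p)$ and $(j,p)$ with $p$ on the line. Each block has at most $4(r+1)$ coordinates. The even steps give one partition of the coordinates, and the odd steps give another.

For a constraint at an even step, require that its four coordinates are componentwise at least the code of some allowed pair. This takes at most $n^4$ rising clauses: for each violating vector $y$, take $\bigvee_i(x_i\ge y_i+1)$, omitting conditions that are out of range. At an odd step, use falling clauses in the same way to require that the coordinates are at most the code of some allowed pair.

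Each bag occurs in constraints of both kinds, and distinct codes are incomparable. So in any solution, the coordinates of each bag equal one code, and every constraint on that bag uses this code. The system is thus satisfiable exactly when $H$ is 3-colorable.

*Size.* We have $|I|=4d\ell$, so Lemma 11 uses at most $160d(r+1)\ell\le k$ paths. The graph has $m=O(n^5)=O(2^{40N/\ell})$ edges. Since $\Gamma<1280\ell$, the assumed algorithm would decide whether $H$ is 3-colorable in $2^{51200\lambda N}N^{O(1)}$ time. This contradicts the choice of $\eta$. □

**Corollary 13.** *Under ETH, for every sufficiently large fixed $k$, MSE on acyclic graphs cannot be solved in $O(m^{\lambda k/\log_2k})$ time.*

*Proof.* Take $r=1$ in Theorem 12, and let $B\le m$ be the budget. Replace each rail by an uncapacitated unit-cost edge followed by a wire with the rail's capacity. Then, as in [5], replace each wire of capacity $U$ by $U$ internally disjoint paths of $B+1$ edges. Sharing any of these paths exceeds the budget, so the answer is unchanged. The new graph has $O(m^2)$ edges, and the same contradiction follows because $2\cdot51200\lambda<\eta$. □

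## 5 Conclusion

The exponent of the exact algorithm of Assadi *et al.* can be lowered to $\lfloor k/r\rfloor+2$. Under SETH, only an additive constant can still be gained when $r\ge2^{\lfloor k/r\rfloor}$. Under ETH, only a constant factor can be gained when $r\ge k^{\Omega(1)}$.

Two gaps remain. For constant $r$, and in particular for MSE, our bounds on the exponent differ by a factor of $O(\log k)$. Also, the graphs of Section 2 contain cycles, and we do not know whether acyclic graphs allow a smaller leading constant.
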